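\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dist}{dist}

\title{The degree at which sum-of-squares bounds detect weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-squares bounds on stationary expectations can be spoiled at weak noise by unstable fixed points. We ask how fast the degree of a polynomial storage function must grow, as the noise strength $\e$ decreases, to prevent this. For the van der Pol oscillator with additive noise and any $\mu>0$, we prove that there is a sharp threshold. A deterministic extremal problem defines a constant $0<\kappa<\infty$ such that the best lower bound on $\langle x^2+y^2\rangle$ at degree $d\sim a\log(1/\e)$ is $\e^{1-a\kappa+o(1)}$ if $0<a\kappa<1$, and tends to the limit-cycle average if $a\kappa>1$. Relaxing the sum-of-squares constraint to pointwise non-negativity does not move the threshold. Under a sum-of-squares dissipativity condition, the same law holds for planar polynomial systems with a hyperbolic repelling point and a hyperbolic cycle attracting all other points, although $\kappa$ may then be infinite. Finiteness for the van der Pol oscillator rests on showing that each of its complex solutions can be continued towards the origin. In any dimension, under the same dissipativity condition, degree $O(\log(1/\e))$ suffices to remove hyperbolic fixed points, including saddles, that are isolated in the chain recurrent set and have an unstable direction excited by the noise.
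\end{abstract}

\section{Introduction}

Averages in a noisy dynamical system can be bounded without finding its stationary distribution. Consider
\begin{equation}\label{E:SDE}
\dot\x=\f(\x)+\sqrt{2\e}\,\sig\boldsymbol{\xi},\qquad \x\in\Real^n,
\end{equation}
where $\f$ is polynomial, $\sig\neq0$ is a constant matrix and $\boldsymbol{\xi}$ is white noise. With $\D=\sig\sig^T$, the generator is
\[
\A_\e=\A+\e\Delta_\D,\qquad \A=\f\cdot\nabla,\qquad \Delta_\D=\nabla\cdot(\D\nabla).
\]
Provided enough moments exist, $\A_\e V$ has zero stationary mean for every polynomial \emph{storage function} $V$. The stationary expectation $\langle\phi\rangle_\e$ of a polynomial $\phi$ is therefore at least
\begin{equation}\label{E:program}
L_d(\e)=\sup\{L:\ \A_\e V+\phi-L\in\Sigma,\ \deg V\le d\},
\end{equation}
where $\Sigma$ is the cone of sum-of-squares (SoS) polynomials. This is the semidefinite program studied by Fantuzzi, Goluskin, Huang and Chernyshenko~\cite{FGHC}, following~\cite{CGHP}. We write $L_d^+(\e)\ge L_d(\e)$ for the value obtained when membership of $\Sigma$ is relaxed to non-negativity on $\Real^n$.

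The example in~\cite{FGHC} is $\phi=x^2+y^2$ for the van der Pol oscillator,
\begin{equation}\label{E:vdp}
\dot x=y,\qquad \dot y=\mu(1-x^2)y-x,\qquad\mu>0,
\end{equation}
with noise in the second equation. Weak noise concentrates on the limit cycle, yet the computed lower bounds fall to the value of $\phi$ at the unstable origin. The explanation given in~\cite{FGHC} is that $\e\Delta_\D V$ disappears in the limit. The remedy offered there is a logarithmic term in $V$ with a boundary layer of width $\sqrt\e$. It works for repelling points, and a substitute for saddles is left as a problem.

Here we keep the program~\eqref{E:program} and ask at what degree it begins to detect the noise. One might guess a power of $1/\e$, as needed to resolve the boundary layer. However, the coefficients of $V$ may diverge as $\e\to0$, so no boundary layer is needed. It is enough for $V$ to have curvature of order $1/\e$ at the fixed point, to increase along trajectories, and to be flat near the attractor. The cost in degree comes from this last requirement. In an example with a circular limit cycle, degree $8$ gives bounds that become exact as $\e\to0$, so the collapse seen in~\cite{FGHC} is not a general consequence of using polynomials.

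Our main result is that for~\eqref{E:vdp} there is a constant $\kappa=\kappa(\mu)\in(0,\infty)$ such that, if $\e\to0$ and $d/\log(1/\e)\to a\in(0,\infty)$, then
\begin{equation}\label{E:law}
L_d(\e),\ L_d^+(\e)=
\begin{cases}
\e^{\,1-a\kappa+o(1)}&\text{if } a\kappa<1,\\[2pt]
\overline\phi+o(1)&\text{if } a\kappa>1.
\end{cases}
\end{equation}
Here $\overline\phi$ is the time average of $\phi=x^2+y^2$ on the limit cycle. Thus every fixed bound $L\in(0,\overline\phi)$, whether $1\%$ or $99\%$ of the true value, first becomes provable at degree $(1+o(1))\kappa^{-1}\log(1/\e)$. The constant is characterized by an extremal problem that does not involve the noise. We also give a polynomial ansatz of degree $O(\log(1/\e))$ that removes hyperbolic saddles in any dimension. It requires a dissipativity condition, saddles that are isolated from all other recurrent motion, and noise that excites an unstable direction.

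Since~\cite{FGHC}, the moment formulation of~\eqref{E:program} has been developed in~\cite{KOSB}, and sharpness of such bounds on compact domains has been proved for deterministic systems~\cite{TGD} and for Markov processes~\cite{KHM}. Convergence rates for related hierarchies are derived in~\cite{STL} from degree bounds for Putinar certificates, whose optimal dependence on the positivity margin is found in~\cite{ZG}. These works let the degree grow for a fixed problem. Lyapunov functions have also been used to show that weak noise avoids unstable sets~\cite{HJLY,Attali}, without reference to degree. We know of no earlier determination of the degree needed in the joint limit~\eqref{E:law}. Odani's theorem that the van der Pol cycle is not algebraic~\cite{Odani} distinguishes it from the circular example, but gives no rate.

Section~\ref{S:setting} sets out the dissipativity condition. Section~\ref{S:upper} constructs storage functions of logarithmic degree. Section~\ref{S:planar} defines $\kappa$ and proves~\eqref{E:law} for a class of planar systems, and \S\ref{S:complex} proves that $\kappa$ is finite for the van der Pol oscillator. Open questions and conclusions follow in \S\S\ref{S:future}--\ref{S:conc}. Two longer arguments are given in the appendices.

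\section{Bounds for dissipative systems}\label{S:setting}

We write $p\succeq q$ if $p-q\in\Sigma$. Such inequalities can be added, and multiplied by members of $\Sigma$. Let
\[
w=1+|\x|^2,\qquad B_R=\{w\le R\},\qquad Q_R=\Sigma+(R-w)\Sigma,
\]
and let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$. The letters $c$ and $C$ denote positive constants that may change from line to line. Three facts about SoS polynomials will be used.
\begin{itemize}
\item[(S1)] A univariate polynomial that is non-negative on $[0,\infty)$ has the form $s_0(t)+ts_1(t)$ with $s_0,s_1$ SoS. Hence it maps $\Sigma$ into $\Sigma$.
\item[(S2)] If $\deg p\le2j$, then $p\preceq\|p\|_1w^j$. Indeed, each monomial is a product $m_1m_2$ of monomials of degree at most $j$, and $\pm2m_1m_2\preceq m_1^2+m_2^2\preceq2w^j$.
\item[(S3)] Let $p,g$ be polynomials with $p\ge0$ on $B_R\cap\{g\ge0\}$. Suppose that at every zero of $p$ in this set we have $w<R$, $g>0$, and a positive definite Hessian of $p$. Then $p\in Q_R+g\Sigma$. This is Putinar's theorem~\cite{Putinar} when there are no zeros, and is due to Scheiderer and Marshall~\cite{Scheiderer,Marshall} otherwise.
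\end{itemize}

The constraint in~\eqref{E:program} is global, so the dynamics must be controlled at infinity. We assume throughout:
\begin{itemize}
\item[(H)] There are a polynomial $H$ of degree $2h\ge2$ and a constant $b>0$ such that $H\succeq w^h$ and $-\A H\succeq w^{h'}-b$, where $h'=\max(1,h-1)$.
\end{itemize}
The deterministic flow then has a compact global attractor. Powers of $H$ will absorb the errors that our constructions make far from the origin.

\begin{proposition}\label{P:infinity}
Assume {\rm(H)}. There is a constant $C_0\ge1$ such that, for every integer $j\ge1$, some polynomial $G_j$ of degree at most $2j+C_0$ satisfies
\[
-\A_\e G_j\succeq w^j-C_0^{\,j}\qquad\text{for }0\le\e\le1/(C_0j).
\]
\end{proposition}

\begin{proof}
Let $M=\lceil j/h\rceil+1$ and $G_j=2H^M/M$, so that
\[
-\A_\e G_j=2H^{M-2}\big[H(-\A H-\e\Delta_\D H)-\e(M-1)\nabla H\cdot\D\nabla H\big].
\]
By (S2), $\Delta_\D H\preceq Cw^{h'}$ and $\nabla H\cdot\D\nabla H\preceq Cw^{2h-1}\preceq CHw^{h'}$. For small $\e M$ the bracket is therefore $\succeq\frac12H(w-2b)$. By (S1) and (S2),
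\[
H(w-2b-2)\succeq w^{h+1}-Cw^h\succeq-C_1
\]
for some $C_1\ge1$. Using (S1) once more,
\[
-\A_\e G_j\succeq H^{M-2}(2H-C_1)\succeq H^{M-1}-C_1^{M-1}\succeq w^j-C_1^{\,j}.\qedhere
\]
\end{proof}

We enlarge $C_0$ so that the global attractor lies in the interior of $B_{C_0}$, and we always take $R>C_0$. By the Foster--Lyapunov criteria~\cite{MT}, Proposition~\ref{P:infinity} shows that stationary distributions exist for small $\e$ and satisfy $\langle w^j\rangle_\e\le C_0^j$ for $j\le1/(C_0\e)$. Consequently (see~\cite[Lemma 2.3]{KOSB}), if $d=o(1/\e)$ and $\e$ is small,
\begin{equation}\label{E:valid}
L_d(\e)\le L_d^+(\e)\le\langle\phi\rangle_\e.
\end{equation}

\paragraph{Example: dissipativity of the van der Pol oscillator.}
Put $k=4\mu+2$ and, for a large constant $K$,
\[
H_0=y^4-kxy^3+K(x^4+2x^2y^2)+xy-\tfrac{\mu}{2}x^2+\tfrac{\mu}{4}x^4.
\]
The quartic part of $H_0$ is $\succeq\frac12(x^2+y^2)^2$, so $H=4H_0+C\succeq w^2$ for large $C$. Differentiating along~\eqref{E:vdp} gives
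\[
-\A H_0=2y^4+\mu x^2y^2(4y^2-3kxy+4Kx^2)+x^2-y^2+\alpha xy^3-\beta x^2y^2,
\]
with $\alpha=4+3k\mu-4K$ and $\beta=3k+4K\mu$. For large $K$ the quadratic form in parentheses is $\succeq x^2$. Also $y^4+\alpha xy^3\succeq-\frac14\alpha^2x^2y^2$. Hence
\[
-\A H_0\succeq x^2+y^4+y^2\big[\mu x^4-(\beta+\tfrac14\alpha^2)x^2-1\big]\succeq x^2+y^4-Cy^2\succeq w-C.
\]
Thus (H) holds with $h=2$.

\section{Bounds of logarithmic degree}\label{S:upper}

Let $S$ be a non-empty finite set of hyperbolic fixed points whose influence on the bound is to be removed. Our target is
\[
\phi_S=\inf\Big\{\int\phi\,d\nu:\ \nu\text{ an invariant probability measure of }\dot\x=\f,\ \nu(S)=0\Big\}.
\]
The idea is to take a polynomial that decreases along trajectories near $S$, amplify it there, and flatten it wherever it may fail to decrease.

Let $\ell$ be a polynomial and $u=\Theta(\ell)$, where $\Theta$ is a non-constant univariate polynomial. We call $(\ell,u)$ a \emph{separator} for $S$ on $B_R$ if
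\begin{itemize}
\item[(i)] $u\ge0$ on $B_R$, and $u>1$ on $S$;
\item[(ii)] $\A\ell\le-c\dist(\x,S)^2$ on $B_R\cap\{u\ge1\}$ for some $c>0$;
\item[(iii)] $\Delta_\D\ell<0$ on $S$.
\end{itemize}
At a point of $S$ with Jacobian $\J$, condition (ii) gives $\J^T\nabla\ell=\nabla\A\ell=0$. Hence $\nabla\ell$ and $\nabla u$ vanish on $S$. Our ansatz is
\begin{equation}\label{E:ansatz}
V=P-tY_N-\beta G_j,\qquad Y_N=\int_0^{\ell}\Theta(s)^{N-1}\,ds,
\end{equation}
where the polynomial $P$ and the constant $t>0$ do not depend on $\e$. The use of high powers to localize a positivity constraint, or to make a certificate global, is familiar from~\cite{Schweighofer,LN}.

\begin{proposition}\label{P:certificate}
Assume {\rm(H)}. Let $(\ell,u)$ be a separator for $S$ on $B_R$, let $m=\deg u$, and let $1<\Lambda<\min_Su$. Suppose that $K\ge1$ and $\theta,\omega>0$ satisfy
\begin{equation}\label{E:Rlarge}
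\|u\|_1\le K^m,\qquad (R/C_0)^\theta\ge C_0K^2e^{2\omega}.
\end{equation}
Given a polynomial $\phi$ and $L<\phi_S$, there are $c,C>0$ such that the following hold for all even $N\ge4$, all $0<\e\le c/N$, and all $d\ge(1+\theta)mN+C$.
\begin{itemize}
\item[\rm(a)] If $\e\Lambda^N\ge C$, then $L_d(\e)\ge L-Ce^{-\omega mN}$.
\item[\rm(b)] If $S=\{0\}$ and $\phi=|\x|^2$, then $L_d(\e)\ge c\min(1,\e\Lambda^N)-Ce^{-\omega mN}$.
\end{itemize}
\end{proposition}

\begin{proof}
We first build a certificate on $B_R$. Write $p\sqsupseteq p'$ if
\[
p-p'\succeq(s+s'u^{N-2})(R-w)
\]
for some $s,s'\in\Sigma$ whose degrees and coefficients are bounded independently of $N$ and $\e$. We will apply (S3) only to fixed polynomials, which ensures this uniformity.

\emph{The amplified term.} Define
\[
q_1=-u\A\ell,\qquad q_2=C_1q_1-u\Delta_\D\ell-c_1,\qquad q_3=C_1q_1-\nabla u\cdot\D\nabla\ell.
\]
For small $c_1>0$ and large $C_1$, conditions (i)--(iii) give $q_2>0$ and $q_1,q_3\ge c\dist(\x,S)^2$ on $B_R\cap\{u^2\ge1\}$. By (S3), $q_i\in Q_R+s_i(u^2-1)$ for some $s_i\in\Sigma$. Differentiation gives
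\[
-\A_\e Y_N=u^{N-2}\Big(c_1\e+\sum_{i=1}^3t_iq_i\Big),\qquad (t_1,t_2,t_3)=(1-C_1\e N,\ \e,\ \e(N-1)).
\]
All $t_i$ lie in $[0,1]$ when $\e N$ is small. Since $u^{N-2}(u^2-1)\succeq u^2-1$ by (S1),
\begin{equation}\label{E:Y}
-\A_\e Y_N\sqsupseteq c_1\e u^{N-2}+\sum_it_is_i(u^2-1).
\end{equation}

\emph{The fixed term.} The compact set $E=B_R\cap\{u\le\Lambda\}$ does not meet $S$. As in~\cite{TGD}, the minimax theorem gives
\[
\sup_P\min_E(\A P+\phi)=\min_\nu\sup_P\int(\A P+\phi)\,d\nu\ge\phi_S,
\]
where $P$ ranges over polynomials and $\nu$ over probability measures on $E$. The last inequality holds because the inner supremum is infinite unless $\nu$ is invariant. Fix $P$ and $\eta>0$ with $\A P+\phi-L>2\eta$ on $E$. By (S3) there are $s_0\in\Sigma$ and $C_2>0$ such that
\[
\A P+\phi-L-2\eta\in Q_R+s_0(1-u^2/\Lambda^2),\qquad C_2-s_0\in Q_R,\qquad C_2+\Delta_\D P\in Q_R.
\]
Moreover $1-u^2/\Lambda^2\succeq-(u/\Lambda)^{N-2}$ by (S1). For $\e\le\eta/C_2$ it follows that
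\begin{equation}\label{E:P}
\A_\e P+\phi-L-\eta\sqsupseteq-C_2(u/\Lambda)^{N-2}.
\end{equation}

\emph{Combining the terms.} Put $V_0=P-tY_N$. For (a), fix $t>0$ so small that each $\eta/3+ts_i(u^2-1)$ is positive on $B_R$, and so lies in $Q_R$. Then~\eqref{E:Y} and~\eqref{E:P} give
\begin{equation}\label{E:ball}
\A_\e V_0+\phi-L'\sqsupseteq0
\end{equation}
with $L'=L$, provided $tc_1\e\Lambda^{N-2}\ge C_2$.

For (b), $\phi$ is positive on $E$, so~\eqref{E:P} holds with $P=0$ and with some small $L_0>0$ in place of $L$. Since $s_i(u^2-1)\ge0$ near the origin, we can fix $t>0$ such that $\phi/6+ts_i(u^2-1)\ge\phi/12$ on $B_R$. By (S3) the left side lies in $Q_R$, so
\[
\A_\e V_0+\phi\sqsupseteq tc_1\e u^{N-2}+\phi/2.
\]
Multiplying~\eqref{E:P} by $\vartheta=\min(\frac12,tc_1\e\Lambda^{N-2}/C_2)$ now gives~\eqref{E:ball} with $L'=\vartheta L_0$.

\emph{Removing the ball.} By (S2), the multiplier of $R-w$ in~\eqref{E:ball} is $\preceq CK^{mN}w^{mN/2+m_0}$ for a fixed integer $m_0$. Let $k=\lceil\theta mN/2\rceil$. Then $R-w\succeq-R(w/R)^k$ by (S1), so
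\[
\A_\e V_0+\phi-L'\succeq-\beta w^j,\qquad \beta=CK^{mN}R^{-k},\qquad j=mN/2+m_0+k.
\]
As $j=O(N)$, Proposition~\ref{P:infinity} applies when $\e N$ is small. The polynomial $V=V_0-\beta G_j$ has degree at most $(1+\theta)mN+C$ and satisfies $\A_\e V+\phi-L'\succeq-\beta C_0^j$. Finally,~\eqref{E:Rlarge} gives
\[
\beta C_0^j\le C\big[K^2C_0(C_0/R)^\theta\big]^{mN/2}\le Ce^{-\omega mN}.\qedhere
\]
\end{proof}

The definition of a separator allows the Hessian of $\ell$ to be indefinite. This is why the ansatz~\eqref{E:ansatz} applies to saddles.

\begin{proposition}\label{P:saddles}
Assume {\rm(H)}. Let $S$ be a non-empty finite set of hyperbolic fixed points, each of which is an isolated point of the chain recurrent set. Suppose that at each of them the range of $\sig$ is not contained in the stable subspace. Then there is $a_0<\infty$ such that, for every polynomial $\phi$,
\[
\liminf_{\e\to0}L_d(\e)\ge\phi_S\qquad\text{whenever } d\ge a_0\log(1/\e).
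\]
\end{proposition}

\begin{proof}
Fix $R$. Appendix~\ref{A:separators} constructs a separator for $S$ on $B_R$. Choose $\Lambda$ and $K$ as in Proposition~\ref{P:certificate}, put $\omega=1$, and take $\theta$ large enough for~\eqref{E:Rlarge}. Apply part (a) with even $N\sim2\log(1/\e)/\log\Lambda$, and then let $L$ increase to $\phi_S$. The value $a_0=3(1+\theta)m/\log\Lambda$ suffices.
\end{proof}

\paragraph{Example: saddles of a gradient system.}
Let $\f=-\nabla(|\x|^4+p)$, where $p$ is a cubic polynomial and all critical points are non-degenerate, and let $\D$ be the identity. Then (H) holds with $H=w$, and the chain recurrent set consists of the finitely many critical points. Let $S$ contain all those that are not local minima. Applying Proposition~\ref{P:saddles} to $\pm\phi$ gives bounds of degree $O(\log(1/\e))$ that confine $\langle\phi\rangle_\e$, up to $o(1)$, between the least and greatest values of $\phi$ at the stable fixed points.

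\section{The threshold degree for planar oscillators}\label{S:planar}

We now take $\phi=|\x|^2$ and assume that the phase portrait is that of the van der Pol oscillator.
\begin{itemize}
\item[(P)] The dimension is $n=2$, the origin is a fixed point whose eigenvalues have positive real parts, and every other trajectory tends to a hyperbolic periodic orbit $\Gamma$.
\end{itemize}
It is classical that~\eqref{E:vdp} satisfies (P). Let $\Omega$ be the closed region bounded by $\Gamma$, and let $\|\cdot\|_\Omega$ be the supremum norm on it. This region contains a square centred at the origin. Bernstein's growth estimate, applied in each variable, shows that a polynomial $p$ of degree at most $d$, with $d\ge1$, satisfies
\begin{equation}\label{E:Bernstein}
|p(\z)|\le e^{Cd|\z|}\|p\|_\Omega\qquad\text{for all }\z\in\Cx^2.
\end{equation}
Cauchy's estimates then give
\begin{equation}\label{E:Cauchy}
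\|p\|_1\le C^d\|p\|_\Omega,\qquad|\Delta_\D p(0)|\le Cd^2\|p\|_\Omega.
\end{equation}

Call a polynomial $\ell$ \emph{admissible} on $B_R$ if, for some $c>0$,
\[
\ell\ge0\ \text{ on }B_R,\qquad \ell(0)>1,\qquad \A\ell\le-c|\x|^2\ \text{ on }B_R\cap\{\ell\ge1\}.
\]
Lyapunov's matrix theorem shows that the Hessian of such an $\ell$ is negative definite at the origin. Hence $(\ell,\ell)$ is a separator for $\{0\}$, whatever the matrix $\sig\ne0$. Admissible polynomials exist: take $(1+\eta)(1-\zeta/C)$ with $C$ large and $\eta>0$ small, where $\zeta$ is a positive definite quadratic form with $\A\zeta\ge|\x|^2$ near the origin. Since $\A\ell$ vanishes at a maximum of $\ell$ over either of the invariant sets $\Gamma$ and $\Omega$, every admissible polynomial obeys
\begin{equation}\label{E:maxima}
\max_\Gamma\ell<1,\qquad\|\ell\|_\Omega=\ell(0).
\end{equation}

The best amplification available per unit of degree is measured by
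\begin{equation}\label{E:kappa}
\kappa_R=\sup\Big\{\frac{\log\ell(0)}{\deg\ell}:\ \ell\text{ admissible on }B_R\Big\},\qquad\kappa=\lim_{R\to\infty}\kappa_R.
\end{equation}
The limit exists in $[0,\infty]$ because $\kappa_R$ is non-increasing, and it depends only on $\f$. The next proposition says that no storage function does better than powers of an admissible polynomial. It is proved in Appendix~\ref{A:converse}.

\begin{proposition}\label{P:converse}
Assume {\rm(H)} and {\rm(P)}, and let $\kappa_R<\lambda<\infty$. If $d$ is sufficiently large and $0<\e\le e^{-\lambda d}$, then every polynomial $V$ of degree at most $d$ with $\A_\e V+|\x|^2\ge0$ on $\Real^2$ satisfies
\[
\max_\Omega V-\min_\Omega V\le e^{\lambda d}.
\]
\end{proposition}

Together with Proposition~\ref{P:certificate}, this locates the threshold.

\begin{proposition}\label{P:threshold}
Assume {\rm(H)} and {\rm(P)}, let $\phi=|\x|^2$, and let $\overline\phi$ be its time average on $\Gamma$. Then $\kappa\in(0,\infty]$. If $\e\to0$ and $d/\log(1/\e)\to a\in(0,\infty)$, then~\eqref{E:law} holds.
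\end{proposition}

\begin{proof}
Suppose first that $a\kappa<1$. Choose $\kappa<\lambda<1/a$ and then $R$ with $\kappa_R<\lambda$. For small $\e$ we have $\e\le e^{-\lambda d}$. If $V$ proves a bound $L\ge0$ pointwise, then evaluation at the origin, Proposition~\ref{P:converse} and~\eqref{E:Cauchy} give
\[
L\le\e\Delta_\D V(0)\le C\e d^2e^{\lambda d}.
\]
Letting $\lambda$ decrease to $\kappa$, we obtain $L_d^+(\e)\le\e^{1-a\kappa+o(1)}$. If $\kappa$ were zero, this would hold for every $a$. That would contradict Proposition~\ref{P:saddles}, since $\phi_{\{0\}}=\overline\phi>0$. Hence $\kappa>0$.

For the lower estimates, fix $0<\lambda<\kappa$ and $\theta>0$, and put $\omega=2(1+\theta)/a$. For each $R$ there is an admissible $\ell$, of some degree $m$, with $\ell(0)>\Lambda:=e^{\lambda m}$. Scaling $\ell$ down preserves admissibility as long as $\ell(0)>1$, so we may assume $\ell(0)\le2\Lambda$. By~\eqref{E:Cauchy} and~\eqref{E:maxima}, $\|\ell\|_1\le K^m$ with $K$ independent of $R$. We can therefore fix $R$ so large that~\eqref{E:Rlarge} holds, and then fix the corresponding $\ell$.

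Apply Proposition~\ref{P:certificate} with the largest even $N$ permitted by $d$. Then $mN=d/(1+\theta)+O(1)$, so
\[
\e\Lambda^N=\e^{\,1-a\lambda/(1+\theta)+o(1)},\qquad e^{-\omega mN}=\e^{\,2+o(1)}.
\]
If $a\kappa<1$, use part (b) and let $\lambda\to\kappa$ and $\theta\to0$. This gives $L_d(\e)\ge\e^{1-a\kappa+o(1)}$. If $a\kappa>1$, choose $\lambda$ and $\theta$ with $a\lambda>1+\theta$. Part (a) gives $\liminf L_d(\e)\ge\overline\phi$. Applied to $-\phi$, it gives $\limsup\langle\phi\rangle_\e\le\overline\phi$. The conclusion follows from~\eqref{E:valid}.
\end{proof}

\paragraph{Example: an algebraic limit cycle.}
Let $\phi=x^2+y^2$, let $\D$ be the identity, and consider
\[
\dot x=(1-\phi)x-y,\qquad\dot y=(1-\phi)y+x.
\]
This system satisfies (P), and it satisfies (H) with $H=w$. For every $T>1$ the quartic $\ell=T(1-\phi)^2$ is admissible, because $\A\ell=-4\phi\ell$. Thus $\kappa=\infty$. In fact a fixed degree suffices. On functions of $\phi$ the generator is $\A_\e V=2\phi(1-\phi)V'+4\e(\phi V''+V')$. For
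\[
V=\frac\phi2-\frac{(1-\phi)^4}{16\e}
\]
this gives the identity
\[
\A_\e V+(1+8\e)\phi-(1+2\e)=\frac{\phi}{2\e}\big[(1-\phi)^2-4\e\big]^2.
\]
Hence $L_8(\e)\ge(1+2\e)/(1+8\e)$, which tends to $\overline\phi=1$. The real phase portrait alone therefore does not decide whether the degree has to grow.

\section{The van der Pol oscillator in complex time}\label{S:complex}

To show that $\kappa$ is finite, we must show that a polynomial cannot be too small on $\Gamma$ while having its maximum over $\Omega$ at the origin. Smallness on $\Gamma$ persists under analytic continuation of the periodic solution, so we first find where that continuation goes. The \emph{leaf} through a point of $\Cx^2$ is the set of points that can be reached from it along paths in complex time. Apart from fixed points, leaves are connected Riemann surfaces.

Generic polynomial vector fields have dense leaves, as is proved by using the holonomy at infinity~\cite{IY,Nakai}. We need a statement for one particular, degenerate family. Step~4 below is an elementary version of the same mechanism.

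\begin{proposition}\label{P:leaves}
For every $\mu>0$, the closure of every leaf of~\eqref{E:vdp} in $\Cx^2$ contains the origin.
\end{proposition}

\begin{proof}
With $F(x)=\mu(x^3/3-x)$ and $z=y+F(x)$, the system becomes
\begin{equation}\label{E:Lienard}
\dot x=z-F(x),\qquad\dot z=-x,\qquad\text{so that}\qquad\frac{dz}{dx}=\frac{x}{F(x)-z}.
\end{equation}

\emph{Step 1: a tube in the backward basin of the origin.} Write $x=x_R+ix_I$ and $z=z_R+iz_I$. In real time,
\begin{align*}
\tfrac12\tfrac{d}{dt}(x_R^2+z_R^2)&=\mu x_R^2\,(1+x_I^2-x_R^2/3),\\
\tfrac12\tfrac{d}{dt}(x_I^2+z_I^2)&=\mu x_I^2\,(1+x_I^2/3-x_R^2).
\end{align*}
Both right sides are non-negative in the open tube $\{x_R^2+z_R^2<1\}$, and there they vanish together only when $x=0$. A backward trajectory starting in the tube thus stays in a compact part of it, and tends to the origin by LaSalle's principle.

Let $\M$ be the union of the leaves that miss the tube. It is closed, by continuous dependence on initial data. We suppose that it is non-empty and derive a contradiction.

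\emph{Step 2: $z$ is unbounded on $\M$.} Otherwise there are points $(x_k,z_k)\in\M$ with $z_k\to z_*$ and $|z_*|=\sup_\M|z|$. If $x_k$ has a bounded subsequence, then $|z|$ attains its maximum on a leaf in $\M$. By the maximum principle $z$ is constant on that leaf. Then~\eqref{E:Lienard} forces $x=z=0$, which is impossible. If instead $x_k\to\infty$, put $\xi=1/x$. The equation
\[
\frac{dz}{d\xi}=\frac{1}{z\xi^3+\mu\xi^2-\mu/3}
\]
is regular at $(0,z_*)$. Its solutions through $(1/x_k,z_k)$ converge, on a fixed disc about $\xi=0$, to a solution with $|z(\xi)|\le|z(0)|$ and $z'(0)=-3/\mu$. This also violates the maximum principle.

\emph{Step 3: the closed set $\T=\{z:(0,z)\in\M\}$ is unbounded.} For large $z$ put $\rho=|3z/\mu|^{1/3}$. The roots $r_1,r_2,r_3$ of $F(x)=z$ are asymptotic to the three cube roots of $3z/\mu$, and $F(x)-z=\frac\mu3\prod_j(x-r_j)$.

Take $(x,z)\in\M$ with $|z|$ large. Suppose that $|x-r_j|<\frac12$ for some $j$. Let $z$ travel three times round its circle, and continue both $r_j$ and the solution of $dx/dz=(F(x)-z)/x$. This equation is regular as long as $|x-r_j|\le\frac12$. The continued root visits all three solutions of $F(x)=i|z|$, one of which is purely imaginary. If $|x-r_j|<\frac12$ persisted, the leaf would therefore enter the tube. So we may assume that $|x-r_j|\ge\frac12$ for all $j$.

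Keeping these roots fixed, join $x$ to $0$ by a path that stays at distance at least $\frac12$ from them. Choose it to be radial in $|x|\ge2\rho$ and to have length $O(\rho)$ in $|x|\le2\rho$. Solve for $z$ along this path. While $z$ is within $\rho$ of its initial value, $|F(x)-z|$ is at least $c|x|^3$ on the outer part and at least $c\rho^2$ on the inner part. Thus $|dz/dx|$ is at most $C|x|^{-2}$ and $C/\rho$, respectively. It follows that $z$ changes by $O(1)$ and that the solution reaches $x=0$.

\emph{Step 4: small moves within $\T$.} Let $z\in\T$ be large. Take a loop based at $x=0$ that winds once round $r_j$, encloses no other root, has length $O(\rho)$, and stays at distance at least $\rho/4$ from all roots. Along it $|F(x)-z|\ge c\rho^3$, so the solution of~\eqref{E:Lienard} changes by $O(\rho^{-1})$. Freezing $z$ in the integrand, the net change is
\[
\oint\frac{x\,dx}{F(x)-z}+O(\rho^{-5})=\pm\frac{2\pi i}{\mu r_j}\,(1+o(1)).
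\]
The three roots and two orientations give six moves from $z$ to other points of $\T$. Asymptotically they have equal lengths $2\pi/(\mu\rho)$ and directions $60^\circ$ apart.

Now take a large $z_0\in\T$ and set $z^*=i|z_0|$. Let $z\in\T\smallsetminus\{0\}$ be closest to $z^*$ in the flat metric $|dz|/|z|$. The minimal distance is at most $\pi$, so it is attained and $|z|$ is comparable to $|z_0|$. One of the six moves points within $35^\circ$ of a shortest path to $z^*$. It would reduce the distance if that distance exceeded twice the length of the move. Hence $|z-z^*|=O(|z_0|^{-1/3})<1$. But then $(0,z)$ lies in the tube, which is a contradiction.
\end{proof}

\begin{proposition}\label{P:finite}
Assume {\rm(H)} and {\rm(P)}. If the leaf through $\Gamma$ accumulates at the origin, then $\kappa<\infty$. In particular, the van der Pol oscillator satisfies~\eqref{E:law} with $0<\kappa<\infty$ for every $\mu>0$ and every $\sig\neq0$.
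\end{proposition}

\begin{proof}
Because the origin is a hyperbolic repeller, some positive definite Hermitian form decays exponentially along backward trajectories near $0\in\Cx^2$. This remains true when time runs along a ray within a small angle $\alpha$ of the negative real axis. Let $\z(t)$ be the solution starting from a point of the leaf close to the origin. Then $\z(-t)$ is holomorphic on the sector $|\arg t|\le\alpha$ and is $O(e^{-c|t|})$ there. On the half-disc $\{|s|\le1,\ \operatorname{Re}s\ge0\}$ define
\[
\boldsymbol\gamma(s)=\z(-s^{-2\alpha/\pi}),\qquad\boldsymbol\gamma(0)=0.
\]
This map is continuous, holomorphic in the interior, and satisfies $|\boldsymbol\gamma(s)|\le C|s|^2$.

Let $\ell$ be admissible of degree $m$ and put $p=\ell/\ell(0)$. No constant below depends on $\ell$. By~\eqref{E:maxima}, $p(0)=\|p\|_\Omega=1$ and $|p|\le1/\ell(0)$ on $\Gamma$. By~\eqref{E:Bernstein}, $|p(\boldsymbol\gamma(s))|\le e^{C_1m|s|^2}$. Consider
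\[
\Xi(s)=p(\boldsymbol\gamma(s))\,e^{m(C_1s^2+s)}.
\]
On the diameter of the half-disc $s$ is imaginary, so $|\Xi|\le1$ there.

The image of the semicircle under $\boldsymbol\gamma$ is a compact subset of the leaf. Enclose it and $\Gamma$ in a fixed connected, smoothly bounded, relatively compact domain of the leaf. On this domain $|p|\le e^{Cm}$. The harmonic measure of $\Gamma$ in the domain is at least some $c>0$ on the image of the semicircle. The two-constants theorem therefore gives $|\Xi|\le\ell(0)^{-c}e^{C_2m}$ on the semicircle.

For small real $s>0$ we have $\Xi(s)=1+ms+o(s)$, so $|\Xi|$ exceeds $1$ somewhere. The maximum principle forces $\ell(0)^{-c}e^{C_2m}>1$. Thus $\kappa\le C_2/c$. The last assertion follows from Propositions~\ref{P:threshold} and~\ref{P:leaves} and the example in \S\ref{S:setting}.
\end{proof}

\section{Future directions}\label{S:future}

\subsection{The value of the threshold}
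We have characterized $\kappa(\mu)$ but have not computed it, and we have not treated the critical case $a\kappa=1$. Any numerical study will have to contend with large coefficients, since a bound $L>0$ forces $\Delta_\D V(0)\ge L/\e$. It would also be interesting to know whether $\kappa$ is finite for every non-algebraic cycle satisfying (H) and (P).

\subsection{Saddles inside an attractor}
Proposition~\ref{P:saddles} does not cover a saddle that is embedded in a chaotic attractor, such as the origin of the Lorenz system. It also does not select among the invariant measures that remain once $S$ is removed, so $\phi_S$ can be smaller than the zero-noise limit of $\langle\phi\rangle_\e$. The degree needed for these tasks is not determined here.

\section{Conclusions}\label{S:conc}

For the van der Pol oscillator, polynomial storage functions begin to detect noise of strength $\e$ at degree $(1+o(1))\kappa^{-1}\log(1/\e)$. Below this threshold the best lower bound on $\langle x^2+y^2\rangle_\e$ vanishes as a power of $\e$, and above it the bound is asymptotically exact. Restricting to SoS certificates costs nothing at this order. The same construction removes isolated, noise-excited hyperbolic saddles in any system satisfying (H). The need for a growing degree is a property of the complex dynamics, and it can disappear in a system with the same real phase portrait.

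\appendix

\section{Construction of separators}\label{A:separators}

We work under the hypotheses of Proposition~\ref{P:saddles}. By (H), the chain recurrent set $\mathcal R$ is compact. The smooth form of Conley's theorem~\cite{Conley,FP} provides $\Phi\in C^\infty(\Real^n)$ that satisfies $\A\Phi<0$ off $\mathcal R$, is constant on each connected component of $\mathcal R$, and takes different values on different components.

We first flatten $\Phi$ at $S$. Let $\psi:\Real\to\Real$ be smooth and strictly increasing, with all derivatives vanishing on $\Phi(S)$. Set
\[
\Psi(\x)=\int_0^1\psi\big(\Phi(\x(t))\big)\,dt,
\]
where $\x(t)$ is the trajectory starting at $\x$. All derivatives of $\Psi$ vanish on $S$. Also $\A\Psi=\psi(\Phi(\x(1)))-\psi(\Phi(\x))$ is negative off $\mathcal R$. The sets $\Psi(S)$ and $\Psi(\mathcal R\smallsetminus S)$ are compact and disjoint. For small $\eta>0$ we therefore have $\A\Psi<0$ on $E\smallsetminus S$, where
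\[
E=\{\x\in B_R:\ \dist(\Psi(\x),\Psi(S))\le3\eta\}.
\]

Next we prescribe the Hessians. At $\x_*\in S$, let $\pi_\pm$ be the spectral projections onto the unstable and stable subspaces. Choose positive definite quadratic forms $\zeta_\pm$ on these subspaces whose derivatives along the linearized flow are positive and negative definite, respectively. Let $Z$ be a smooth function that near each $\x_*$ equals
\[
\zeta_-\big(\pi_-(\x-\x_*)\big)-T\zeta_+\big(\pi_+(\x-\x_*)\big).
\]
Since $\pi_+\sig\ne0$, we have $\Delta_\D Z<0$ on $S$ for large $T$. Moreover $\A Z\le-c\dist(\x,S)^2$ near $S$. For small $\tau>0$, the function $\ell_0=\Psi+\tau Z$ then satisfies
\[
\A\ell_0\le-c\dist(\x,S)^2\text{ on }E,\qquad\Delta_\D\ell_0<0\text{ on }S,\qquad|\ell_0-\Psi|<\eta\text{ on }B_R.
\]
Approximate $\ell_0$ in $C^2(B_R)$ by a polynomial $\ell$ whose gradient also vanishes on $S$. All three properties persist, because
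\[
|\A(\ell-\ell_0)|\le C\|\ell-\ell_0\|_{C^2(B_R)}\dist(\x,S)^2.
\]
Finally, use the Weierstrass theorem to choose a non-constant polynomial $\Theta$ that is non-negative on $\ell(B_R)$, exceeds $1$ on $\ell(S)$, and is less than $1$ at all points of $\ell(B_R)$ whose distance from $\Psi(S)$ is at least $2\eta$. With $u=\Theta(\ell)$ we have $B_R\cap\{u\ge1\}\subset E$, so $(\ell,u)$ is a separator.

\section{From storage functions to admissible polynomials}\label{A:converse}

Here we prove Proposition~\ref{P:converse}. A storage function with large oscillation is almost monotone along trajectories. We will make it exactly monotone at little cost in degree, with the help of a weight.

\paragraph{A weight.}
There is a real-analytic function $g$ on $\Real^2$ whose zero set is $\Gamma$ and whose gradient does not vanish there. Indeed, local defining functions that are positive inside $\Gamma$ have positive quotients, and the Cousin problem for the logarithms of these quotients is solvable by Cartan's Theorem~B for $\Real^n$~\cite{Cartan}.

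We claim that for every open $U\supset\Omega$ and every $T>0$ there are $c>0$ and a polynomial $p$, positive on $B_R$, such that
\begin{equation}\label{E:weight}
\A\log(g^2p)\le-c|\x|^2\ \text{ on }B_R\smallsetminus\Gamma,\qquad\A\log(g^2p)\le-T\ \text{ on }B_R\smallsetminus U.
\end{equation}
The function $\gamma=2\A g/g$ extends analytically across $\Gamma$. Its mean on $\Gamma$ is twice the non-trivial Floquet exponent, so it is negative. Choose a smooth function $\beta$ such that $\gamma+\A\beta$ equals this mean on $\Gamma$, and such that $\beta=-\log g^2-\zeta$ near the origin, with $\zeta$ as in \S\ref{S:planar}. Then $\gamma+\A\beta\le-c|\x|^2$ near $\Gamma\cup\{0\}$, which is the chain recurrent set. Adding to $\beta$ a large multiple of the function $\Phi$ of Appendix~\ref{A:separators} gives both inequalities, with room to spare, for $e^\beta$ in place of $p$. A polynomial close to $e^\beta$ in $C^2(B_R)$, with the same value and gradient at the origin, proves the claim. By scaling $p$ we may assume $g^2p\le\frac12$ on $B_R$.

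\paragraph{Normalization.}
Suppose that Proposition~\ref{P:converse} fails along a sequence $d\to\infty$, with $\e\le e^{-\lambda d}$ and $M=\max_\Omega V-\min_\Omega V>e^{\lambda d}$. All limits below are taken along this sequence. Fix $\x_0\in\Gamma$ and $0<\theta<\lambda/22$, and put
\[
W=\frac{V(\x_0)-V}{M},\qquad\delta=e^{(2\theta-\lambda)d},\qquad r=e^{-5\theta d}.
\]
Then $\|W\|_\Omega\le1$, $\A_\e W\le e^{-\lambda d}|\x|^2$, and $\delta=o(r^4)$.

The region $\Omega$ is a union of closed discs of one fixed radius. Dilating a disc by $1+\eta$ increases the supremum of a polynomial of degree $d$ by a factor at most $e^{\sqrt{2\eta}\,d}$, by Chebyshev's inequality. Each derivative costs a factor $Cd^2$, by Markov's inequality. Hence, for large $d$, the $C^4$ norm of $W$ is at most $e^{\theta d}$ on a fixed neighbourhood of $\Omega$. Let $U_0\supset\Omega$ be a forward invariant open set that is relatively compact in this neighbourhood.

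\paragraph{Step 1: the shape of $W$.}
On $U_0$ we have $\A W\le Ce^{(\theta-\lambda)d}=o(\delta/d)$. Thus $W$ increases by at most $o(\delta)$ along a trajectory in $U_0$ of duration $O(d)$. It also changes by $o(\delta)$ under a displacement of size $O(e^{-\lambda d})$. Following $\Gamma$ from $\x_0$ and back to $\x_0$ shows that $W=o(\delta)$ on $\Gamma$.

By hyperbolicity, a point of $U_0$ at distance at least $e^{-\lambda d}$ from the origin comes within $e^{-\lambda d}$ of $\Gamma$ in time $O(d)$. Likewise, a point of $\Omega$ at least that far from $\Gamma$ comes that close to the origin in backward time $O(d)$. Therefore
\[
W\ge-o(\delta)\ \text{ on }U_0,\qquad W\le W(0)+o(\delta)\ \text{ on }\Omega.
\]
Since $W$ has oscillation $1$ on $\Omega$, it follows that $W(0)\to1$.

The lower bound extends to the closed unit neighbourhood $B'$ of $B_R$. For some fixed $T_0$, the time-$T_0$ flow maps $B'$ into a compact subset of $U_0$. Start~\eqref{E:SDE} at $\x\in B'$. Stop it at time $T_0$, or earlier if its distance from the deterministic path reaches a fixed small value. By Gronwall's inequality and the Gaussian tail bound, early stopping has probability at most $Ce^{-c/\e}$. Otherwise the path ends in $U_0$. Dynkin's formula and~\eqref{E:Bernstein} give
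\[
W(\x)\ge-o(\delta)-Ce^{Cd-c/\e}-Ce^{-\lambda d}\ge-\delta/2.
\]
Hence $Y=W+\delta$ satisfies $\delta/2\le Y\le e^{C'd}$ on $B'$ for some constant $C'$.

\paragraph{Step 2: removing the diffusion.}
Away from $\Omega$ the term $\e\Delta_\D Y$ need not be small. We control it by mollifying, with a commutator estimate of the kind used in~\cite{DL}. Choose an open set $U$ with $\Omega\subset U\subset B_R$. Choose also a smooth radial cutoff $0\le\chi\le1$, equal to $1$ near the origin, whose support is a disc of radius less than $1$. We take both so small that $U+\operatorname{supp}\chi\subset U_0$. Fix an integer $k\ge3$ with $(k-2)\lambda\ge C'$. With $\tau^2=e^{-\lambda d}\ge\e$, define
\[
\varrho(\y)=c_\tau\frac{\chi(\y)}{(\tau^2+|\y|^2)^k},\qquad Z(\x)=\int Y(\x+\y)\varrho(\y)\,d\y,
\]
where $c_\tau=O(\tau^{2k-2})$ makes $\varrho$ a probability density. Then $Z$ is a polynomial of degree at most $d$, and $Z\ge\delta/2$ on $B_R$.

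The kernel is even and has second moment $O(\tau^2)$, so $\|Z-Y\|_{C^1(U)}\le C\tau^2e^{\theta d}=o(\delta)$. Consequently
\begin{equation}\label{E:Zinner}
\A Z\le\delta\text{ on }U,\qquad Z\le2\delta\text{ on }\Gamma,\qquad Z(0)\to1,\qquad\|Z\|_{C^4(U)}\le2e^{\theta d}.
\end{equation}
For $\x\in B_R$, integration by parts gives
\[
\A Z(\x)=\int(\A_\e Y)(\x+\y)\varrho\,d\y+\int Y(\x+\y)\Big\{\nabla_\y\cdot\big[(\f(\x+\y)-\f(\x))\varrho\big]-\e\Delta_\D\varrho\Big\}d\y.
\]
Direct differentiation shows that $|\y||\nabla\varrho|+\tau^2|\nabla^2\varrho|\le C\varrho+C\tau^{2k-2}$. The expression in braces obeys the same bound in absolute value. Since $Y\ge0$ on $B'$, our choice of $k$ yields
\begin{equation}\label{E:Zouter}
\A Z\le Ce^{-\lambda d}+CZ+C\tau^{2k-2}e^{C'd}\le C_1Z\qquad\text{on }B_R.
\end{equation}

\paragraph{Step 3: correction at the origin.}
Let $v=\A\log Z$. On $|\x|\le r$, the estimates~\eqref{E:Zinner} give $\frac12\le Z\le2$, $v\le2\delta$, and $\|v\|_{C^3}=O(e^{4\theta d})$. As $v(0)=0$, on this disc
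\[
v=v_1+v_2+o(1)|\x|^2,
\]
with $v_1$ linear and $v_2$ quadratic. Adding the values at $\pm\x$ with $|\x|=r$ gives $v_2(\x)\le2\delta+o(r^2)$. Hence $v_2\le o(1)|\x|^2$. Evaluating at $|\x|=r^3$ gives $v_1(\x)\le2\delta+Ce^{4\theta d}r^6=o(r^4)$. Hence $|\nabla v_1|=o(r)$.

Now $v_1=\bb\cdot\J\x$, where $\bb=\nabla\log Z(0)$ and $\J$ is the invertible Jacobian at the origin. So $|\bb|=o(r)$. Put $\widetilde Z=(1-\bb\cdot\x)Z$, which is positive on $B_R$. There we have
\[
\A\log\widetilde Z=v-v_1+O(|\bb||\x|^2).
\]
For $|\x|\le r$ this is at most $o(1)|\x|^2$. The same bound holds at points of $U$ where $|\x|\ge r$ and $\widetilde Z\ge\delta r^{-3}$, because there $v\le\delta/Z\le2r^3$ and $|v_1|=o(r)|\x|$. Together with~\eqref{E:Zouter}, this proves
\begin{equation}\label{E:Ztilde}
\A\log\widetilde Z\le o(1)|\x|^2\ \text{ on }U\cap\{\widetilde Z\ge\delta r^{-3}\},\qquad\A\log\widetilde Z\le C_1+1\ \text{ on }B_R.
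\end{equation}

\paragraph{Step 4: an admissible polynomial.}
Fix an integer $N\ge1$, and take $p$ from~\eqref{E:weight} with $T=N(C_1+1)+1$. The Chebyshev series of $g$ on a square containing $B_R$ converges geometrically, together with its derivatives. After an affine correction, it provides polynomials $g_d$ with the same value and gradient as $g$ at the origin and with
\[
\|g_d-g\|_{C^2(B_R)}\le\delta^3,\qquad\deg g_d\le C_2d.
\]
The constant $C_2$ depends only on $g$, $R$ and $\lambda$. Define
\[
\ell=\big(r^3\widetilde Z/\delta\big)^N g_d^2\,p,
\]
which is non-negative on $B_R$.

Consider a point of $B_R$ where $\ell\ge1$. Since $g_d^2p\le1$, we have $\widetilde Z\ge\delta r^{-3}$ there. Within distance $\delta$ of $\Gamma$, the estimates~\eqref{E:Zinner} give $\widetilde Z\le C\delta e^{\theta d}=o(\delta r^{-3})$. Our point is therefore farther than $\delta$ from $\Gamma$, so $|g|\ge c\delta$. Both $g_d-g$ and $\A(g_d-g)$ are $O(\delta^3|\x|^2)$, and $\A g/g$ is bounded. Hence
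\[
\A\log g_d^2=\A\log g^2+O(\delta^2|\x|^2).
\]
Combining this with~\eqref{E:weight} and~\eqref{E:Ztilde} shows that, for large $d$, we have $\A\log\ell\le-c|\x|^2$ at every such point, whether or not it lies in $U$. Furthermore,
\[
\log\ell(0)=N(\lambda-17\theta)d+O(1),\qquad\deg\ell\le(N+2C_2)d+O(1).
\]
Thus $\ell$ is admissible on $B_R$, and letting $d\to\infty$ gives
\[
\kappa_R\ge\frac{N(\lambda-17\theta)}{N+2C_2}.
\]
Letting $N\to\infty$ and then $\theta\to0$ yields $\kappa_R\ge\lambda$. This contradiction proves Proposition~\ref{P:converse}.\qed

\end{document}
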